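# Counting rank reversals in the imprecise Plackett–Luce model with a common prior shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cautious ranking prefers one object to another only when all the priors in a given set agree. For the Plackett–Luce model with a common Gamma shape ranging over an interval, Basu, Destercke and Quost check this agreement at the two ends of the interval. We show that this test can fail, and we determine how often the maximum a posteriori order of two objects can change in between. Fix a compact interval of shapes larger than 1, and let $N$ be the total length of the observed rankings. The largest number of reversals with log-odds margin $\mu$ is of order $\sqrt N/\mu$, for $1\le\mu\le c\sqrt N$. If the margins and the spacings between the shapes need only be at least $N^{-A}$, for a fixed $A\ge9$, this number becomes $N^{2/3}$ up to logarithmic factors. The upper bounds hold for rankings of any length. The lower bounds use pairwise comparisons among a number of objects that grows with $N$.

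**Keywords:** Plackett–Luce model, robust Bayesian analysis, imprecise probability, rank reversal.

## 1 Introduction

Rankings are often estimated from sparse data, in which case the prior may decide the order of two objects. For the Plackett–Luce (PL) model, Caron and Doucet [3] showed that Gamma priors lead to a simple EM algorithm for the maximum a posteriori (MAP) estimate, extending the algorithm of Hunter [4].

Basu *et al* [1] made this approach cautious by letting the Gamma shapes range over intervals. An object is preferred to another if its estimated strength is larger under every prior. In their analysis of race data, all objects share one shape, and two fits are said to suffice: a preference is declared whenever it holds at both ends of the interval [1, Section 4.2]. Two fits do give exact bounds on each strength, since strengths increase with the shape. However, two increasing curves may cross many times.

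Related phenomena are known. Yan [9] gives an example in which different priors lead to different Bradley–Terry rankings. Closest to our work, Bressan and Peserico [2] construct graphs whose top nodes take all possible orders as the damping factor of PageRank varies in a small interval. For the Lasso, Mairal and Yu [6] show that the complexity of a regularisation path depends strongly on the accuracy required. We are not aware of earlier bounds on the number of reversals with a given margin in the PL model.

In this paper, we fix an interval of shapes larger than 1 and bound this number in terms of the size $N$ of the data. There can be order $\sqrt N$ reversals with a fixed margin, and no more. When margins and spacings of $N^{-A}$ are allowed, with $A\ge9$ fixed, the exponent becomes $2/3$. The second exponent has an arithmetic origin. Since win counts are integers, a small group of objects can move abruptly only when the shape is near a fraction with a small denominator. Counting these fractions gives the same exponent as in Jarník's theorem on lattice points of convex curves [5].

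Section 2 sets up the problem. Section 3 proves the upper bounds, and Section 4 constructs datasets which attain them, up to logarithmic factors for the second. Section 5 concludes.

## 2 The robust PL model

### 2.1 Maximum a posteriori estimation

We observe $n$ rankings, of lengths $p_i\ge2$, involving $p$ objects in total. The *size* of the data is $N=\sum_i p_i\ge p$. A ranking of length $p_i$ consists of $p_i-1$ *stages*. At stage $s$, a winner $\omega_s$ is chosen from the set $S_s$ of participants not yet ranked. Given strengths $\lambda_k=e^{\theta_k}$, object $k\in S_s$ is chosen with probability
$$\pi_{sk}=\lambda_k\Big/\sum_{l\in S_s}\lambda_l .$$
We set $\pi_{sk}=0$ for $k\notin S_s$, and let $w_k$ be the number of stages won by $k$. A ranking of length two is called a *game*.

The strengths have independent Gamma priors with shape $a$ and rate $b$. The rate only rescales the estimate, so we take $b=1$.

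**Assumption 1 (Range of the shape).** *The parameter $\alpha=a-1$ ranges over a fixed interval $I=[\underline\alpha,\overline\alpha]$ with $0<\underline\alpha<\overline\alpha$.*

For $a<1$, as in the race data experiment of [1], the posterior density of $\lambda$ is unbounded and has no mode. The density of $\log\lambda$ does have one, and our results apply to it with $\alpha=a$. Throughout, the positive constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $I$.

As a function of $\theta$, the log-posterior is strictly concave and tends to $-\infty$ at infinity. The MAP estimate is therefore the unique solution of
$$\lambda_k+\sum_s\pi_{sk}=\alpha+w_k,\qquad k=1,\dots,p, \tag{1}$$
that is, the fixed point of the EM iteration in [1, 3]. Write $\lambda(B)$ and $\pi_s(B)$ for sums over a set $B$ of objects. Summing Eq. (1) over $B$ gives
$$\alpha|B|=\lambda(B)+\sum_s\big(\pi_s(B)-\mathbb I_{\omega_s\in B}\big). \tag{2}$$
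Stages lying entirely inside or outside $B$ contribute zero. In particular, $\sum_k\lambda_k=p\alpha$.

The Jacobian of the left side of Eq. (1) with respect to $\theta$ is the positive definite matrix $H$ given by
$$(Hx)_k=\lambda_kx_k+\sum_l c_{kl}(x_k-x_l),\qquad c_{kl}=\sum_s\pi_{sk}\pi_{sl}.$$
Looking at a smallest coordinate of $x$ shows that $Hx\ge0$ implies $x\ge0$. Hence $H^{-1}$ has nonnegative entries, and
$$v:=d\theta/d\alpha=H^{-1}\mathbf 1>0 .$$
Every strength thus increases with $\alpha$. We write $V(\alpha)=\max_kv_k$. Since $\sum_k\lambda_kv_k=p$, we have $V(\alpha)\ge1/\alpha$.

### 2.2 Reversals

Let $f(\alpha)=\theta_1(\alpha)-\theta_2(\alpha)$ be the estimated log-odds that object 1 beats object 2. The cautious ranking of [1] prefers 1 to 2 when $f>0$ throughout $I$.

The data have *$K$ reversals with margin $\mu$* if there are $\alpha_0<\dots<\alpha_K$ in $I$ at which $f$ alternates in sign and $|f|\ge\mu$. They have *$K$ reversals at precision $\varepsilon$* if this holds with margin $\varepsilon$ and, in addition, $\alpha_t-\alpha_{t-1}\ge\varepsilon$ for all $t$. The latter notion covers the reversals seen on a grid of mesh $\varepsilon$ with numerical tolerance $\varepsilon$. We denote the largest such $K$, over datasets of size at most $N$, by $R(N,\mu)$ and $R^*(N,\varepsilon)$ respectively.

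*Example 1.* Suppose that object 1 has win–loss records 1–1, 10–25 and 14–1 against objects 2, 3 and 4, and that there are no other games. Eq. (1) for object 2 shows that $f$ has the sign of $\lambda_1-\alpha$. The equations for objects 2, 3 and 4 make their strengths increasing functions of $\lambda_1$. At $\lambda_1=\alpha$, these functions equal $\alpha$, $\alpha r_3$ and $\alpha r_4$, where
$$\alpha(r_3^2-1)=25-10r_3,\qquad \alpha(r_4^2-1)=1-14r_4 .$$
The strengths sum to $4\alpha$, so $f$ has the sign of $2-r_3-r_4$. For $\alpha=1,10,20$, we find $r_3+r_4\approx2.283,\ 1.997,\ 2.004$. Object 2 is thus ahead at both ends of $I=[1,20]$, but behind at $\alpha=10$.

## 3 Upper bounds

### 3.1 Reversals with a given margin

Since strengths are monotone, it is enough to bound their range. We do so by summing over level sets, a familiar device for paired comparisons (see Simons and Yao [7]).

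**Lemma 1 (Range of the strengths).** *For every dataset of size $N$ and every $\alpha\in I$,*
$$\sum_k|\theta_k|\le CN\qquad\text{and}\qquad\max_k|\theta_k|\le C\sqrt N .$$

*Proof.* Let $\psi(x)=x+x^3$. We first show that
$$\sum_{s,k}\pi_{sk}\,\psi\big((\theta_{\omega_s}-\theta_k)_+\big)\le CN. \tag{3}$$
Consider the $i$-th ranking. Let $G_l$ be the set of its participants with $\lfloor\theta_k\rfloor=l$, and let $n_l=|G_l|$. At a stage won by the $j$-th last member of $G_l$, there remain $j$ members of $G_l$. For $d\ge0$, it follows that
$$\pi_s(G_{l-d})\le\min\{1,\ n_{l-d}e^{1-d}/j\}\le(n_{l-d}e^{1-d}/j)^{1/2}.$$
Classes above $G_l$ contribute nothing at this stage. Summing over $j\le n_l$, $l$ and $d$, the contribution of the ranking is at most
$$\sum_{d\ge0}2\psi(d+1)e^{(1-d)/2}\sum_l\sqrt{n_ln_{l-d}}\le Cp_i,$$
by the Cauchy–Schwarz inequality. This proves Eq. (3).

Now put $h=\log(\alpha/2)$. List the log-strengths below $h$ as $t_1\le\dots\le t_r$, and set $t_{r+1}=h$ and $g_j=t_{j+1}-t_j$. Let $B_j$ contain the first $j$ objects of this list. As $\lambda(B_j)\le j\alpha/2$, Eq. (2) gives
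$$j\alpha/2\le\sum_{s:\ \omega_s\notin B_j}\pi_s(B_j).$$
Multiply by $\psi(g_j)$ and sum over $j$. For given $s$ and $k$, the gaps $g_j$ such that $k\in B_j$ and $\omega_s\notin B_j$ add up to at most $(\theta_{\omega_s}-\theta_k)_+$. Since $\psi$ is increasing and superadditive on $[0,\infty)$, Eq. (3) yields $\sum_jj\psi(g_j)\le CN$.

In particular, $\sum_k(h-\theta_k)_+=\sum_jjg_j\le CN$. Moreover, $g_j\le j\psi(g_j)/\sqrt N$ unless both $j\le\sqrt N$ and $g_j\le N^{1/4}j^{-1/2}$. Therefore
$$h-t_1=\sum_jg_j\le C\sqrt N+\sum_{j\le\sqrt N}N^{1/4}j^{-1/2}=O(\sqrt N).$$
This bounds the negative parts of the $\theta_k$. The bounds on the positive parts follow from $\sum_ke^{\theta_k}=p\alpha$. ∎

**Theorem 1 (Upper bound for a given margin).** *Under Assumption 1, $R(N,\mu)\le C\sqrt N/\mu$ for all $\mu>0$.*

*Proof.* By monotonicity and Lemma 1,
$$2\mu K\le\sum_{t=1}^K|f(\alpha_t)-f(\alpha_{t-1})|\le\sum_{k=1,2}\big(\theta_k(\overline\alpha)-\theta_k(\underline\alpha)\big)\le C\sqrt N.\qquad∎$$

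The same argument provides a valid replacement for the two-point test. If $f\ge\mu$ on $I$, cut $I$ each time $\theta_2$ has grown by $\mu/2$. This gives at most $1+C\sqrt N/\mu$ cells $[\beta,\beta']$, each satisfying $\lambda_1(\beta)>\lambda_2(\beta')$. By monotonicity, these inequalities certify the preference on all of $I$.

### 3.2 Reversals at a given precision

Theorem 1 says little when the margin is very small. In that case, we use the integrality of the win counts. Let $\langle x\rangle$ be the distance from $x$ to the nearest integer.

**Lemma 2 (Sensitivity to the shape).** *For every integer $M\ge1$, with the convention $1/0=\infty$,*
$$V(\alpha)\le\frac1M\sum_kv_k+\sum_{m=1}^{M-1}\frac{2m}{\langle m\alpha\rangle}.$$

*Proof.* Sort the derivatives as $v_{(1)}\ge\dots\ge v_{(p)}$, and put $v_{(m)}=0$ for $m>p$. For $m\le p$, let $B$ contain the first $m$ objects in this order. Summing $Hv=\mathbf 1$ over $B$, we get
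$$m=\sum_{k\in B}\lambda_kv_k+\sum_{k\in B,\,l\notin B}c_{kl}(v_k-v_l)\ge(v_{(m)}-v_{(m+1)})\Big[\lambda(B)+\sum_s\pi_s(B)(1-\pi_s(B))\Big].$$
Reducing Eq. (2) modulo 1 gives $\langle m\alpha\rangle\le\lambda(B)+\sum_s\langle\pi_s(B)\rangle$. Since $\langle x\rangle\le2x(1-x)$ on $[0,1]$, the square bracket is at least $\langle m\alpha\rangle/2$. Hence $v_{(m)}-v_{(m+1)}\le2m/\langle m\alpha\rangle$. It remains to sum over $m<M$ and use $v_{(M)}\le\sum_kv_k/M$. ∎

Next, we show that $V$ alone controls the scale on which the estimate can oscillate, whatever the number of objects. The argument is a discrete analogue of the contraction method used for quadratic backward stochastic equations [8].

**Lemma 3 (Analytic continuation).** *Let $\beta>0$ and $\rho(\beta)=1/(128V(\beta))$. Then $\theta$ extends holomorphically to the disc $|\alpha-\beta|<\rho(\beta)$, on which $\|\theta(\alpha)-\theta(\beta)\|_\infty\le1/64$. Moreover, $V(\alpha)\le4V(\beta)$ for real $\alpha$ with $|\alpha-\beta|\le\rho(\beta)/2$.*

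*Proof.* Evaluate $\lambda,\pi,H,v$ at $\beta$. Moduli, products and inequalities of vectors are understood coordinatewise. For $\theta=\theta(\beta)+x$ with $x\in\mathbb C^p$, Eq. (1) becomes
$$\lambda_k(e^{x_k}-1)+\sum_s\pi_{sk}(u_{sk}^{-1}-1)=\alpha-\beta,\qquad u_{sk}=\sum_l\pi_{sl}e^{x_l-x_k}.$$
Write the left side as $(Hx+E(x))_k$, and suppose that $\|x\|_\infty\le1/8$. For $|y|\le1/4$, we have $|e^y-1|\le1.2|y|$ and $|e^y-1-y|\le|y|^2$. Thus $|u_{sk}|\ge0.7$ and $|u_{sk}-1|^2\le1.44\sum_l\pi_{sl}|x_l-x_k|^2$. Using $u^{-1}-1=-(u-1)+(u-1)^2/u$, we obtain
$$|E(x)|\le4\Gamma(x),\qquad\Gamma(x)_k:=\lambda_k|x_k|^2+\sum_lc_{kl}|x_k-x_l|^2 .$$

Define $\|x\|_*=\big\|H^{-1}|Hx|\big\|_\infty$. As $H^{-1}\ge0$, this is a norm and $\|x\|_\infty\le\|x\|_*$. Expanding the squares shows that
$$\Gamma(x)=2\operatorname{Re}(\bar x\,Hx)-H|x|^2,$$
so that $H^{-1}\Gamma(x)\le2\|x\|_\infty H^{-1}|Hx|$. The holomorphic map $\Phi=H^{-1}E$ therefore satisfies
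$$\|\Phi(x)\|_*\le8\|x\|_*^2\qquad\text{for }\|x\|_*\le1/8.$$

Let $r=1/64$. On the ball $\|x\|_*\le r$, we have $\|\Phi(x)\|_*\le r/8$, and Cauchy's estimate bounds the derivative of $\Phi$ by $8(2r)^2/r=1/2$. Also, $\|v\|_*=V(\beta)$. For $|\alpha-\beta|<\rho(\beta)$, the map $x\mapsto(\alpha-\beta)v-\Phi(x)$ is consequently a contraction of this ball. Its iterates from 0 are holomorphic in $\alpha$ and converge uniformly to a solution of Eq. (1).

A real $\alpha$ in the disc is positive, because $V(\beta)\ge1/\beta$. The solution is then real, so it is the MAP estimate. Finally, Cauchy's estimate gives $V(\alpha)\le r/(\rho(\beta)/2)=4V(\beta)$ when $|\alpha-\beta|\le\rho(\beta)/2$. ∎

**Theorem 2 (Upper bound at a given precision).** *Under Assumption 1, for $0<\varepsilon\le1/2$,*
$$R^*(N,\varepsilon)\le CN^{2/3}\log^{4/3}(1/\varepsilon).$$

*Proof.* Put $\tau=\log(1/\varepsilon)$ and $W=\min\{V,1/\varepsilon\}$. By Lemma 1, $\int_I\sum_kv_k\,d\alpha\le CN$. The function $\min\{2m/\langle m\alpha\rangle,1/\varepsilon\}$ has period $1/m$ and mean at most $4m(1+\tau)$. Lemma 2 with $M=\lceil(N/\tau)^{1/3}\rceil$ thus gives
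$$\int_IW\,d\alpha\le CN/M+C(M-1)^2\tau=O(N^{2/3}\tau^{1/3}). \tag{4}$$

Let $\alpha_0<\dots<\alpha_K$ exhibit $K$ reversals at precision $\varepsilon$. By Lemma 3, $|f|\le|f(\alpha_t)|+1$ on the disc of radius $\rho(\alpha_t)$ around $\alpha_t$. By Jensen's formula, $f$ has at most $\log_2(1+1/\varepsilon)$ zeros within distance $\rho(\alpha_t)/2$ of $\alpha_t$.

Set $h=1+\lfloor\log_2(1+1/\varepsilon)\rfloor$. An interval $J=[\alpha_t,\alpha_{t+h}]$ contains at least $h$ zeros, so
$$|J|>\rho(\alpha_t)/2=1/(256V(\alpha_t)).$$
We claim that $V\ge1/(1024|J|)$ on $J$. If this failed at $\beta\in J$, we would have $|J|<\rho(\beta)/2$. Lemma 3 would then give $V(\alpha_t)\le4V(\beta)<1/(256|J|)$, a contradiction.

Since also $|J|\ge\varepsilon$, it follows that $\int_JW\,d\alpha\ge1/1024$. There are $\lfloor K/h\rfloor$ such intervals with disjoint interiors. Hence $K\le h(1+1024\int_IW\,d\alpha)$, and Eq. (4) concludes the proof. ∎

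## 4 Extremal datasets

### 4.1 Hubs and ladders

Both constructions use games only, and every object wins at least once, as assumed in [1]. Fix an integer $Q\ge2\overline\alpha+1$.

A *hub of weight $m\ge2$* is an object with $m-1$ *followers*. A follower plays only its hub, winning once and losing $Q$ times. The hub loses all its games against other objects, which we call its *outside games*.

If the hub has strength $z$, the strength $\lambda$ of a follower solves $\lambda+(Q+1)\lambda/(\lambda+z)=\alpha+1$. It is therefore smaller than $z$ and increasing in $z$. The total strength $\Lambda_m(z)$ of the hub and its followers is then increasing in $z$ as well, and Eq. (2) for this group reads
$$\sum_{\text{outside games}}\frac{z}{z+\lambda_{\text{opponent}}}+\Lambda_m(z)=m\alpha,\qquad0<\Lambda_m(z)\le mz. \tag{5}$$

A *ladder* is a sequence of objects $L_0,\dots,L_D$, called *rungs*. Rung $L_d$ wins $Qp$ games and loses $5Qp$ games against $L_{d-1}$, where $p$ is the total number of objects in the dataset. All other games of the rungs are wins against hubs.

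**Lemma 4 (Strengths of the rungs).** *For every $\alpha\in I$ and $1\le d\le D$,*
$$\alpha\le\lambda_{L_0}\le p\alpha,\qquad 1/11\le\lambda_{L_d}/\lambda_{L_{d-1}}\le1/3 .$$

*Proof.* Let $\xi=\lambda_{L_d}/(\lambda_{L_d}+\lambda_{L_{d-1}})$. If $B$ contains $L_d$ but not $L_{d-1}$, their games contribute $Qp(6\xi-1)$ to Eq. (2).

First take $B=\{L_d,\dots,L_D\}$. All other games leaving $B$ are won by $B$ and contribute negatively, so $Qp(6\xi-1)\ge-\lambda(B)\ge-p\alpha$. Next add all hubs and followers to $B$. All other games leaving $B$ are now lost by $B$, so $Qp(6\xi-1)\le p\alpha$. Thus $|6\xi-1|\le1/2$, which gives the ratio bounds.

The whole ladder wins all its games against other objects, so its mean strength is at least $\alpha$ by Eq. (2). Its strongest rung is $L_0$, and no strength exceeds $p\alpha$. ∎

### 4.2 Prescribed rankings with large margins

By Eq. (5), a hub of weight $m$ and small strength settles above roughly $m\alpha$ of its outside opponents. As $\alpha$ grows, it climbs from one opponent to the next, and we are free to choose where they stand.

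**Theorem 3 (Lower bound for a given margin).** *Under Assumption 1, let $K\ge1$ and $\mu\ge1$, and let $\sigma_0,\dots,\sigma_K$ be any rankings of $r\ge2$ objects. Put $\alpha_t=\underline\alpha+t(\overline\alpha-\underline\alpha)/K$. There is a dataset of games of size at most $C(Kr\mu)^2$, on these and additional objects, such that:*

1. *at $\alpha_t$, the MAP estimate orders the $r$ objects as $\sigma_t$, with log-strengths at least $\mu$ apart;*
2. *among the $r$ objects, the cautious ranking over $I$ is exactly the intersection of $\sigma_0,\dots,\sigma_K$.*

*In particular, $R(N,\mu)\ge\lfloor c\sqrt N/\mu\rfloor$ for all $\mu\ge1$.*

*Proof.* Choose an integer $m\ge2$ with $m=O(K)$, $m\underline\alpha\ge1$ and $m(\overline\alpha-\underline\alpha)\ge3K$. Let $j_t$ be an integer nearest to $m\alpha_t$, so that $j_0\ge1$ and $j_{t+1}\ge j_t+2$. Put $J=j_K+1$ and $g=\lceil\mu\rceil+4$.

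Make each of the $r$ objects a hub of weight $m$. Add a ladder with $D=d_0+grJ$, where $d_0=C_0grm$. As $p=rm+D+1$, a sufficiently large integer constant $C_0$ ensures that
$$7m\,p\overline\alpha\,3^{-d_0}\le1/8. \tag{6}$$

Each hub has $J$ outside games. Game $j$ is assigned to *block* $j$, except that game $j_t+1$ is assigned to block $j_t$, for each $t$. In block $j$, the hub plays the rung with index
$$d_0+g\big(r(J-j)+\nu\big),$$
where $\nu$ is its position in $\sigma_t$ if $j=j_t$, and $\nu=1$ for the other blocks. Both $D$ and $p$ are $O(Kr\mu)$, so the data have size $O((Kr\mu)^2)$.

Fix $\alpha=\alpha_t$ and a hub of strength $z$. Let $y$ be the strength of its opponent in block $j_t$. Let $F$ be the sum in Eq. (5), viewed as an increasing function of the hub's strength with the opponents' strengths held fixed.

The hub plays $j_t-1$ games in earlier blocks, against weaker rungs, and two games in block $j_t$. The remaining games are against stronger rungs. No block holds more than two of its games. By Lemma 4, an opponent $i$ blocks away from $j_t$ differs from $y$ by a factor of at least $3^{gi}$. Since $\frac27\sum_{i\ge1}3^{-gi}<\frac18$, we obtain
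$$F(7y)>j_t-1+\tfrac74-\tfrac18=j_t+\tfrac58,\qquad F(y/7)<j_t-1+\tfrac14+\tfrac18=j_t-\tfrac58 .$$
Eq. (5) gives $F(z)\le j_t+1/2$, so $z<7y$. Eq. (6) then gives $\Lambda_m(z)\le1/8$, so $F(z)\ge j_t-5/8$ and $z>y/7$. Consecutive hubs in $\sigma_t$ thus have a strength ratio of at least $3^g/49\ge e^\mu$. This proves the first claim.

Now suppose that one hub precedes another in every $\sigma_t$. For every $\alpha\in I$, its opponents are game by game at least as strong, and some are strictly stronger. Its function $F$ is therefore strictly smaller, and Eq. (5) forces its strength to be strictly larger. All other pairs are incomparable by the first claim, which proves the second.

The bound on $R$ follows by taking $r=2$ and alternating the two rankings. ∎

Every finite partial order is the intersection of its linear extensions, so every one occurs as a restriction of a cautious ranking. Theorem 3 also shows how badly the two-point test can fail. With $K=2$, $\sigma_0=\sigma_2$ and $\sigma_1$ their reverse, the test returns a total order of the $r$ objects, although no two of them are comparable. Similarly, a regular grid of $K$ priors can miss a reversal of margin $\mu$ in every cell, on data of size $O(K^2\mu^2)$.

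### 4.3 Many reversals with small margins

We now use many hubs, each of which starts to rise at a prescribed fraction. Two further objects record their combined effect.

**Theorem 4 (Lower bound at a given precision).** *Under Assumption 1, for all sufficiently large $N$ and all $0<\varepsilon\le N^{-9}$,*
$$R^*(N,\varepsilon)\ge c\,(N/\log N)^{2/3},$$
*even for datasets of games only.*

*Proof.* Let $M$ be a large integer. List the reduced fractions in $I$ with denominators between 2 and $M$ as $q_0/m_0<\dots<q_K/m_K$. By the standard count of Farey fractions, $K\sim3|I|M^2/\pi^2$. For $1\le t\le K$, define
$$T_t(\alpha)=(m_{t-1}\alpha-q_{t-1})_++(m_t\alpha-q_t)_+-\big((m_{t-1}+m_t)\alpha-q_{t-1}-q_t\big)_+ .$$
This function vanishes outside $(q_{t-1}/m_{t-1},\,q_t/m_t)$. At the mediant $\beta_t=(q_{t-1}+q_t)/(m_{t-1}+m_t)$, we have
$$T_t(\beta_t)=\frac{m_{t-1}q_t-m_tq_{t-1}}{m_{t-1}+m_t}\ge\frac1{2M}. \tag{7}$$

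*The data.* Take objects 1 and 2, and a ladder with $D=2d$, where $d=\lceil11\log_3M\rceil$. A hub of *type* $(m,q)$ has weight $m$ and loses

- $q$ games to $L_{2d}$,
- $Qm-q$ games to $L_d$, and
- $m$ games to one of the objects 1 and 2.

For each $t$, create three hubs, of types $(m_{t-1},q_{t-1})$, $(m_t,q_t)$ and $(m_{t-1}+m_t,\,q_{t-1}+q_t)$. For even $t$, the first two play object 1 and the third plays object 2. For odd $t$, the two objects exchange roles. Objects 1 and 2 play no other games.

We have $p=O(M^3)$, and the data have size $O(pd)=O(M^3\log M)$. Put $x=\lambda_{L_d}$ and $\eta=\lambda_{L_{2d}}/x$. By Lemma 4, uniformly on $I$,
$$cM^{-25}\le x\le CM^{-8},\qquad\eta\le M^{-11}. \tag{8}$$

*Strength of a hub.* Objects 1 and 2 never lose, so their strengths are at least $\alpha$. Consider a hub of type $(m,q)$ and strength $z=ux$, and let $\gamma=q/m\in I$. Dividing Eq. (5) by $m$ gives
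$$\gamma\frac u{u+\eta}+(Q-\gamma)\frac u{1+u}+\delta=\alpha,\qquad0\le\delta\le z+z/\alpha .$$
As $\eta\le1$, this implies $Qu/(1+u)\le\alpha$. Hence $u\le1$ and $\delta=O(x)$. Multiplying by $1+u$ and rearranging,
$$(Q-\alpha)u=\alpha-\gamma+\gamma(1+u)\frac{\eta}{u+\eta}-(1+u)\delta .$$
Since $u>0$, we get $(Q-\alpha)u\ge(\alpha-\gamma)_+-O(x)$. If $u\ge\sqrt\eta$, the same identity gives $(Q-\alpha)u\le(\alpha-\gamma)_++O(\sqrt\eta)$, and this bound is immediate if $u<\sqrt\eta$. Therefore
$$mz=\frac{x}{Q-\alpha}\Big[(m\alpha-q)_++O\big(m(x+\sqrt\eta)\big)\Big]. \tag{9}$$

*Strengths of objects 1 and 2.* For $i=1,2$, Eq. (1) reads
$$\lambda_i=\alpha+\sum\frac{mz}{z+\lambda_i},$$
where the sum is over the hubs playing $i$. Their weights add up to at most $p$, and their strengths are at most $x$. Thus $\lambda_i=\alpha+O(px)$, and substituting this back gives $\lambda_i=\alpha+\alpha^{-1}\sum mz+O(p^2x^2)$. With Eq. (9), we obtain
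$$\lambda_1-\lambda_2=\frac{x}{\alpha(Q-\alpha)}\Big[\sum_{t=1}^K(-1)^tT_t(\alpha)+O\big(p^2x+p\sqrt\eta\big)\Big].$$

By Eq. (8), the error inside the bracket is $O(M^{-2})$. At $\beta_t$, only $T_t$ is nonzero. Since $\lambda_1,\lambda_2=O(1)$, Eqs. (7) and (8) show that, for large $M$,
$$(-1)^tf(\beta_t)\ge cM^{-26}\ge M^{-27}.$$
The $\beta_t$ are distinct fractions with denominators at most $2M$, so they are at least $1/(4M^2)$ apart.

Finally, take $M=\lfloor c(N/\log N)^{1/3}\rfloor$ with $c$ small enough. The data then have size at most $N$, and $M^{-27}\ge N^{-9}$. They have $K-1$ reversals at precision $N^{-9}$, and hence at any finer precision. ∎

## 5 Conclusion

For a common Gamma shape in a fixed interval above 1, two MAP fits give the exact range of each strength, but they do not determine the cautious ranking. Theorems 1 and 3 give
$$R(N,\mu)=\Theta(\sqrt N/\mu)\qquad\text{for }1\le\mu\le c\sqrt N,$$
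and hence order $\sqrt N$ for any fixed positive margin. For fixed $A\ge9$ and large $N$, Theorems 2 and 4 give
$$c\,N^{2/3}(\log N)^{-2/3}\le R^*(N,N^{-A})\le C\,N^{2/3}(A\log N)^{4/3}.$$

These are worst-case results about the converged estimate, with a growing number of objects. They do not conflict with the convergence theorem of [1], which concerns a fixed number of EM iterations. We leave open the exact logarithmic factor, the transition between the two exponents, and the corresponding question for posterior means.
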